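# Student's Quantile Gives the Minimax Confidence Interval for Heavy-Tailed Means at Every Small Error Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence intervals for a mean from $n$ i.i.d. observations, when only a bound $\sigma^2$ on the variance is known. At a fixed error level $\delta$, Catoni's interval and the $\mathrm{KL}_{\inf}$ intervals remain wider in the worst case than the Gaussian interval, however large $n$ is. We show that this loss is avoidable for every $\delta$ below an absolute constant. We construct a randomized M-estimator whose interval is valid in finite samples and has half-width $(1+O(1/n))\,t_{\nu,\delta/2}\,\sigma/\sqrt\nu$. Here $t_{\nu,\delta/2}$ is Student's quantile with $\nu=2\lceil n/2\rceil$ degrees of freedom, and the error term is uniform down to $\delta=e^{-cn}$. No equal-tailed interval can be shorter, apart from the factor $1+O(1/n)$. In particular, at a fixed small $\delta$, the asymptotic minimax width over all distributions of variance at most $\sigma^2$ is exactly the Gaussian one. For equal-tailed intervals, we also show that the Gaussian width is unattainable when $\delta$ is large, and when independence is replaced by a martingale condition.

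## 1 Introduction

The textbook confidence interval (CI) for a mean is $\bar X_n\pm z_{\delta/2}\sigma/\sqrt n$, where $z_\alpha$ is the upper $\alpha$-quantile of the standard normal distribution. Outside the Gaussian model it rests on the central limit theorem, which is not uniform when only two moments are bounded. In the worst case, the sample mean needs a radius of order $\sigma/\sqrt{n\delta}$ (Catoni, 2012). We ask whether a better centre makes the textbook width correct for all such distributions at once.

Formally, let $\mathcal V_\sigma$ be the class of distributions on $\mathbb R$ with variance at most $\sigma^2$, and let $m(\eta)$ be the mean of $\eta$. A possibly randomized interval, computed from $n$ i.i.d. observations, is *valid* for a class if it misses $m(\eta)$ with probability at most $\delta$ for every $\eta$ in the class. It is *equal-tailed* if it misses on each side with probability at most $\delta/2$.

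To compare constructions, write the worst-case half-width for large $n$ as $\sigma\sqrt{2\beta/n}$. The interval of Catoni (2012) has $\beta=\log(2/\delta)$. Rana, Iyer, Deep and Juneja (2026) study a $\mathrm{KL}_{\inf}$ interval under the constraint $\mathbb E|X|^{1+\epsilon}\le B$. They use independence at a fixed sample size to replace the $\log n$ of martingale arguments by a threshold
$$b_\delta=\log(1/\delta)+2\log\log(1/\delta)+O(1).$$
For $\epsilon=1$ and $B=\sigma^2$, observations supported on $\pm\sigma$ show that their interval has $\beta\ge b_\delta$. The Gaussian interval has
$$\beta=\tfrac12z_{\delta/2}^2=\log(1/\delta)-\tfrac12\log\log(1/\delta)+O(1).$$
Rana et al. point out this gap. Their open problems include the second-order term, sharp constants in the width, and martingale observations.

The three values of $\beta$ agree to first order as $\delta\downarrow0$, and this is the sense in which existing heavy-tailed estimators have optimal constants. It does not determine the best width at any given $\delta$. We determine that width, in the worst case over the class, for every sufficiently small $\delta$.

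Our main results are the following.

1. **A Gaussian tail under two moments.** An explicit estimator has one-sided error probability at most $e^{Cz^2/n}\,\bar\Phi(z)$ at radius $\sigma z/\sqrt{n-z^2}$. This holds uniformly over $\mathcal V_\sigma$ and over $z_*\le z\le c\sqrt n$, where $\bar\Phi$ is the normal tail and the constants are absolute (Theorem 2).
2. **The minimax width.** The optimal equal-tailed half-width is $\sigma t_{\nu,\delta/2}/\sqrt\nu$, up to a factor $1+O(1/n)$. At fixed $\delta\le\delta_0$, the minimax expected width among all valid intervals is asymptotic to $2z_{\delta/2}\sigma/\sqrt n$. The latter statement also holds for the class of Rana et al. with $\epsilon=1$ (Corollary 3 and Theorem 4).
3. **Limits of the result.** For equal tails, the Gaussian width is unattainable if $\delta\ge0.24$, or if the observations only satisfy a martingale condition (Propositions 5 and 6).

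We have not computed the absolute constant $\delta_0$, and our proof does not reach $\delta=0.05$.

**Roadmap.** Section 2 gives the estimator, the main bound and a sketch of its proof. Section 3 treats optimality, Section 4 treats dependence, and Section 5 lists open problems. The proofs are in Appendix A.

### 1.1 Related work

**The closest results.** Catoni (2012) introduced influence functions bounded by logarithms of quadratics, and compared the resulting bound with the Gaussian lower bound. Van Parys and Zwart (2026) derive optimal estimators for moment classes by convex analysis. In the fixed-confidence regime, they identify the leading constant as $\delta\downarrow0$. The function $\psi_0$ below and its Chernoff bound $(1+r^2)^{-n/2}$ belong to this line of work, and we claim no novelty for them. Our contribution is the optimal factor in front of the exponential. The equal-tailed minimax criterion goes back to Huber (1968), who solved it for contamination neighbourhoods with a randomized M-estimator.

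**Heavy-tailed mean estimation.** Devroye et al. (2016) study when sub-Gaussian deviations are possible. Lee and Valiant (2022) attain the constant $\sqrt2$ in front of $\sigma\sqrt{\log(1/\delta)/n}$ without knowing $\sigma$, and Gupta, Hopkins and Price (2024) study this constant in higher dimensions. Optimality in these works also requires $\delta\downarrow0$.

**Gaussian efficiency and Gaussian tails.** Romano and Wolf (2000), Ming et al. (2026), and Ramdas and Martinez-Taboada (2026) construct finite-sample confidence sets that become Gaussian-efficient at a fixed distribution. Our width is deterministic, so it also applies to distributions that change with $n$. For bounded summands, Talagrand (1995) and Bentkus (2004) recover the factor lost by Chernoff bounds, up to a constant. Gaussian approximations with small relative error, such as those of Jing, Shao and Wang (2003), are not uniform over $\mathcal V_\sigma$.

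**Tools.** We use exponential tilting as in Bahadur and Ranga Rao (1960), and a cubic skewness correction in the spirit of Hall (1992). Randomization against lattice effects goes back to Stevens (1950). Weighting a pair by its squared difference is suggested by the zero-bias transformation of Goldstein and Reinert (1997). The subadditivity argument in Lemma 9 is standard in Littlewood–Offord theory.

## 2 Main result and proof idea

Throughout, $c,C>0$ and the constants in $O(\cdot)$ are absolute, and may change from line to line. We write $a_+=\max(a,0)$.

### 2.1 Setup

Fix $n$ and a radius $r>0$, measured in units of $\sigma$. Put
$$\rho=\frac{r^2}{1+r^2},\qquad z=\sqrt{n\rho},\qquad R(z)=e^{z^2/2}\bar\Phi(z),\qquad A(\rho)=(1-\rho)^{n/2}R(z).$$
Then $A(\rho)\le\bar\Phi(z)$. We use the classical formulas
$$R(z)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-zx-x^2/2}\,dx=\frac1{2\pi}\int_{\mathbb R}\frac{e^{-z^2t^2/2}}{1+t^2}\,dt.\tag{1}$$
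The function $R$ is decreasing and $zR(z)$ is increasing. In particular, $R(z)\ge c/z$ for $z\ge1$.

### 2.2 The estimator

Assume that $\rho\le1/4$ and $z\ge2$. Define
$$q(y)=1+y+\frac{y^2-\rho}2,\qquad \psi_0(y)=\frac12\log\frac{q(y)}{q(-y)}=\operatorname{artanh}\frac{2y}{2-\rho+y^2}\quad(|y|\le1),$$
and extend $\psi_0$ continuously by constants outside $[-1,1]$. Our influence function is
$$\psi=\psi_0+\frac{\psi_0^3}{6z^2}.\tag{2}$$
It is odd and nondecreasing. Since $\psi_0(1)\le\frac12\log(19/3)<0.93$, we have $|\psi|\le1$.

An M-estimator compares the mean with a candidate value through the sign of a sum of scores. We smooth this sign on a scale chosen from the data. For $u\in\mathbb R^n\setminus\{0\}$, let
$$Y=\sum_iu_i,\qquad Q=\sum_iu_i^2,\qquad\Delta_{ij}=u_i-u_j,\qquad H(u)=\frac1{2nQ}\sum_{i<j}\bigl(|\Delta_{ij}|-|Y|\bigr)_+^2.$$
Since $\sum_{i<j}\Delta_{ij}^2=nQ-Y^2$, we have $H\le1/2$, with equality exactly when $Y=0$. Set
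$$\varphi(u)=H(u)\ \text{ if }Y\le0,\qquad\varphi(u)=1-H(u)\ \text{ if }Y\ge0,\qquad\varphi(0)=\tfrac12.$$
If $\xi$ has the triangular density $(1-|x|)_+$, then
$$nQ\,\varphi(u)=Y_+^2+\sum_{i<j}\Delta_{ij}^2\,\mathbb P_\xi\{Y+\xi\Delta_{ij}>0\}.\tag{3}$$
Thus $\varphi$ is the probability that $Y$ is positive after a random perturbation. With probability $\Delta_{ij}^2/(nQ)$ we add $\xi\Delta_{ij}$, and with the remaining probability we add nothing.

**Lemma 1.** *The function $\varphi$ satisfies $\varphi(-u)=1-\varphi(u)$ and is nondecreasing in each coordinate.*

With $\lambda=\rho/(r\sigma)$, the function
$$F(x)=\varphi\bigl(\psi(\lambda(X_1-x)),\ldots,\psi(\lambda(X_n-x))\bigr)$$
therefore decreases from one to zero. Draw $U$ uniformly from $(0,1)$, independently of the data, and define
$$\hat m=\sup\{x:F(x)>U\}.$$
This estimator is translation equivariant and can be computed by bisection.

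### 2.3 Main result

**Theorem 2.** *There are absolute constants $z_*,\rho_*,C>0$ such that, if $z\ge z_*$ and $\rho\le\rho_*$, then for every $\eta\in\mathcal V_\sigma$ and either choice of sign,*
$$\mathbb P_\eta\{\pm(\hat m-m(\eta))>r\sigma\}\le e^{C\rho}A(\rho)\le e^{Cz^2/n}\,\bar\Phi(z).$$

At fixed $z$, the bound is $\bar\Phi(z)(1+O(1/n))$. It requires no third moment, no uniform integrability and no non-lattice condition.

*Remark (a deterministic version).* Replacing $U$ by $1/2$ gives an ordinary M-estimator with influence function $\psi$. The proof bounds $\mathbb EF(m(\eta)+r\sigma)$ and $\mathbb E[1-F(m(\eta)-r\sigma)]$. By Markov's inequality, this deterministic estimator satisfies Theorem 2 with an additional factor $2$.

### 2.4 The confidence interval

Let $\nu=2\lceil n/2\rceil$, and let $t_{\nu,\alpha}$ be the upper $\alpha$-quantile of Student's distribution with $\nu$ degrees of freedom.

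**Corollary 3.** *There are absolute constants $\delta_0,c_0,K>0$ with the following property. If $e^{-c_0n}\le\delta\le\delta_0$ and*
$$r=\Bigl(1+\frac Kn\Bigr)\frac{t_{\nu,\delta/2}}{\sqrt\nu},$$
*then $[\hat m-r\sigma,\hat m+r\sigma]$ is equal-tailed for $\mathcal V_\sigma$. Moreover, $r\le(1+C\log(1/\delta)/n)\,z_{\delta/2}/\sqrt n$.*

### 2.5 A proof sketch of Theorem 2

At the candidate value $m(\eta)+r\sigma$, a rescaled observation $y$ has mean $-\rho$ and second moment at most $\rho$. The Chernoff bound for $\psi_0$ is largest when $y$ takes the two values $\pm\sqrt\rho$. We measure the departure from this case by a deficit $D\ge0$, and the skewness by a number $\gamma$ with $|\gamma|\le z\sqrt D$. Exponential tilting writes the error probability as a product of two factors.

1. *The Chernoff factor* is at most $(1-\rho)^{n/2}\exp\{-cD+\gamma/(6z^2)\}$, up to small errors (Lemma 8).
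2. *The remaining expectation* is at most $R(z)\exp\{-\gamma/(6z^2)+CD/z+C\rho\}$ when $D\le z$. For larger $D$, the first factor is already small enough.

The terms in $\gamma$ cancel because of the cubic term in (2). For large $z$, the gain $cD$ then exceeds the loss $CD/z$.

The difficulty is that $D$ can be arbitrarily small, so the gain cannot absorb any error of order $\sqrt D$. Skewness and lattice effects both produce errors of that order. The cubic term removes the first, and $\varphi$ removes the second for every lattice span simultaneously (Lemma 9).

## 3 Optimality

Let $r_n^*(\delta)$ be the infimum of the $r$ for which some equal-tailed interval for $\mathcal V_\sigma$ always has width at most $2r\sigma$. For a class $\mathcal C$, let
$$w_n^*(\delta,\mathcal C)=\inf_I\sup_{\eta\in\mathcal C}\mathbb E_\eta|I|,$$
where $I$ ranges over all valid intervals, including those with unequal tails or random width.

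**Theorem 4.** *For $e^{-c_0n}\le\delta\le\delta_0$,*
$$\frac{t_{\nu,\delta/2}}{\sqrt\nu}\le r_n^*(\delta)\le\Bigl(1+\frac Kn\Bigr)\frac{t_{\nu,\delta/2}}{\sqrt\nu},\tag{4}$$
$$\frac{2z_{\delta/2}\sigma}{\sqrt n}\le w_n^*(\delta,\mathcal V_\sigma)\le\Bigl(1+\frac{C\log(1/\delta)}n\Bigr)\frac{2z_{\delta/2}\sigma}{\sqrt n}.\tag{5}$$
*For $\mathcal L=\{\eta:\mathbb E_\eta X^2\le B\}$ and fixed $\delta\le\delta_0$, we have $\sqrt n\,w_n^*(\delta,\mathcal L)\to2z_{\delta/2}\sqrt B$.*

Student's distribution appears even though the variance bound is known. Its tail is the exact error of the majority vote between two distributions on the points $\pm\sigma\sqrt{1+r^2}$ (Lemma 10). The lower bounds are thus elementary, and the content of the theorem is that they are attained.

*Remark (the Gaussian range).* Let $2z_*\le x=o(\sqrt n)$ and $r=x/\sqrt n$. By Theorem 2 and Appendix A.5, the minimax one-sided error probability at radius $r\sigma$ is $(1+O(r^2))A(\rho)$. Since $1\le R(z)/R(x)\le x/z$, this equals
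$$(1+O(x^2/n))\,\bar\Phi(x)\exp\Bigl\{\frac n2\bigl(r^2-\log(1+r^2)\bigr)\Bigr\}.$$
It is asymptotic to $\bar\Phi(x)$ if and only if $x=o(n^{1/4})$.

Some restriction on $\delta$ is necessary in (4).

**Proposition 5.** *For every $\delta\in(0,1)$, we have $\liminf_n\sqrt n\,r_n^*(\delta)\ge\sqrt{\log(1/\delta)}$. This exceeds $z_{\delta/2}$ if $\delta\ge0.24$.*

## 4 Dependent observations

Catoni's argument uses only conditional means and variances. Theorem 2 cannot be proved in this way, because its conclusion fails under those assumptions for every estimator.

**Proposition 6.** *Let $\mathcal M_\sigma$ consist of the joint laws for which, given the past, each observation has the same deterministic mean $m$ and variance $\sigma^2$. There is an absolute $c>0$ such that, for every fixed $x\ge2$ and every sequence of possibly randomized estimators $\tilde m_n$,*
$$\liminf_{n\to\infty}\ \sup_{\mathcal M_\sigma}\ \max_\pm\ \mathbb P\{\pm(\tilde m_n-m)>x\sigma/\sqrt n\}\ge(1+c)\bar\Phi(x).$$

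## 5 Conclusion and open problems

At every sufficiently small fixed error level, heavy tails of bounded variance cost asymptotically nothing in the worst-case width of a CI. For equal-tailed intervals, their finite-sample cost is the passage from the normal quantile to Student's. Several questions remain.

1. *The range of levels.* Does the result hold at $\delta=0.05$? Without the equal-tail requirement, does it hold at every level?
2. *Exact equality.* Is the lower bound in (4) attained for even $n$?
3. *Unknown variance.* Can an estimator attain the radius $(1+o(1))z_{\delta/2}\sigma/\sqrt n$ uniformly, at fixed $\delta$, without knowing $\sigma$?
4. *Infinite variance.* What is the fixed-level minimax constant under a bound on a moment of order less than two?

## Appendix A. Proofs

Appendix A.1 proves Lemma 1, and Appendices A.2–A.4 prove Theorem 2. Appendix A.5 introduces the distributions used for the lower bounds, and Appendix A.6 proves the remaining statements.

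### A.1 Proof of Lemma 1

The symmetry is immediate. Since $\varphi-1/2$ has the sign of $Y$, it suffices to show that $\partial H/\partial u_k\le0$ on $\{Y>0\}$, where $H$ is continuously differentiable. Put $b_{ij}=(|\Delta_{ij}|-Y)_+$. Then
$$-nQ\,\frac{\partial H}{\partial u_k}=\sum_{i<j}b_{ij}\Bigl(e_{ij}+\frac{u_kb_{ij}}Q\Bigr).$$
Here $e_{ij}=1$ if $k\notin\{i,j\}$. If $k\in\{i,j\}$, then $e_{ij}=2$ when $u_k$ is the smaller member of the pair, and $e_{ij}=0$ when it is the larger. Tied pairs have $b_{ij}=0$.

If $u_k\ge0$, all terms are nonnegative. If $u_k<0$, there are three kinds of pairs.

- If $k\notin\{i,j\}$, then $|u_k||\Delta_{ij}|\le\sqrt2|u_k|(u_i^2+u_j^2)^{1/2}\le Q/\sqrt2$. The term is at least $b_{ij}/4$.
- If $u_k$ is the smaller member, then $|u_k||\Delta_{ij}|\le\sqrt2Q$. The term is nonnegative.
- If the pair is $\{k,j\}$ with $u_j<u_k$, then $|u_k|(|u_j|-|u_k|)\le u_j^2/4\le Q/4$. The term is at least $-b_{kj}/4$.

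Since $Y>0$, we can fix $l$ with $u_l>0$. Each pair $\{k,j\}$ of the third kind is offset by the pair $\{l,j\}$, which is of the first kind and has $b_{lj}\ge b_{kj}$. These pairs are distinct for distinct $j$, so the sum is nonnegative. ∎

### A.2 The tilted distribution

Since $F$ is nonincreasing, $\mathbb P\{\hat m>x\}\le\mathbb EF(x)$ and $\mathbb P\{\hat m<x\}\le\mathbb E[1-F(x)]$. Take $x=m(\eta)\pm r\sigma$ and use the symmetries of $\psi$ and $\varphi$. Each probability in Theorem 2 is then at most $\mathbb E\varphi(u)$, where $u_i=\psi(y_i)$ and the $y_i$ are i.i.d. with
$$\mathbb Ey=-\rho,\qquad\mathbb Ey^2\le\rho.$$
Define
$$D=n(\rho-\mathbb Ey^2)+n\mathbb E\bigl[(y^2-\rho)^2;|y|\le1\bigr]+n\mathbb E\bigl[y^2;|y|>1\bigr],\qquad\gamma=n\mathbb E\bigl[y(y^2-\rho);|y|\le1\bigr].$$
The bound $(y^2-\rho)^2\le y^2+\rho$ on $[-1,1]$ and the Cauchy–Schwarz inequality give
$$0\le D\le2z^2,\qquad|\gamma|\le z\sqrt D\le2z^2.\tag{6}$$

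Let $a=\sqrt\rho$, and let $\mathbb E_0$ denote expectation when $y=\pm a$ with probabilities $(1\mp a)/2$. Call $g$ *regular* if it is constant on $(-\infty,-1]$ and on $[1,\infty)$, and is $C^5$ on $[-1,1]$ with derivatives of orders $0,\ldots,5$ bounded by an absolute constant.

**Lemma 7.** *For regular $g$,*
$$n\mathbb Eg=n\mathbb E_0g+\frac{g'''(0)}6\gamma+O(D+\rho|\gamma|),\qquad n\mathbb E_0g=ng(0)+z^2\Bigl(\frac{g''(0)}2-g'(0)\Bigr)+O(z^2\rho).$$

*Proof.* Let $p(y)=p_0+p_1y+(p_2+p_3y)(y^2-\rho)$ be the cubic that matches $g$ and $g'$ at $\pm a$. Newton's divided-difference formula shows that its coefficients are $O(1)$, and that $|g-p|\le C(y^2-\rho)^2$ on $[-1,1]$. For $|y|>1$, we have $|g-p_0-p_1y-p_2(y^2-\rho)|\le Cy^2$. Hence
$$n\mathbb Eg=n(p_0-p_1\rho)+p_3\gamma+O(D),\qquad p_0-p_1\rho=\mathbb E_0g.$$
By the Hermite–Genocchi formula, $p_3$ is an average of $g'''/6$ under a symmetric distribution on $[-a,a]$. Thus $p_3=g'''(0)/6+O(\rho)$, which proves the first claim. The second follows from Taylor's formula, because the first four moments under $\mathbb E_0$ are $-\rho,\rho,-\rho^2,\rho^2$. ∎

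Let $Z=\mathbb Ee^{\psi(y)}$. Under $\mathbb E_*$, let the $y_i$ be i.i.d. with density $e^\psi/Z$ relative to their original law. Then
$$\mathbb E\varphi(u)=Z^nJ,\qquad J=\mathbb E_*[e^{-Y}\varphi(u)].\tag{7}$$
Write $\mu_k=n\mathbb E_*u_1^k$.

**Lemma 8.** *We have*
$$Z^n\le(1-\rho)^{n/2}\exp\Bigl\{-cD+\frac\gamma{6z^2}+C\Bigl(\frac D{z^2}+\rho\Bigr)\Bigr\},\tag{8}$$
*and*
$$\begin{aligned}\mu_1&=\Bigl(\frac13+\frac1{6z^2}\Bigr)\gamma+O(D+\rho|\gamma|+\rho),&\mu_2&=z^2+\gamma+O(D+z^2\rho),\\ \mu_3&=\gamma+O(D+z^2\rho),&\mu_4&=O(D+z^2\rho).\end{aligned}\tag{9}$$

*Proof.* Put $h=q-\sqrt{1-\rho}\,e^{\psi_0}$. On $[-1,1]$,
$$q(y)=e^{\psi_0(y)}\sqrt{q(y)q(-y)},\qquad q(y)q(-y)=1-\rho+\tfrac14(y^2-\rho)^2,$$
so $h(y)\ge c(y^2-\rho)^2$. For $|y|>1$, we have $h(y)\ge h(\operatorname{sign}y)+(|y|-1)^2/2\ge cy^2$. Since $\mathbb Eq=1-\rho-(\rho-\mathbb Ey^2)/2$, it follows that
$$\mathbb Ee^{\psi_0}\le\sqrt{1-\rho}\,(1-cD/n).$$

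The odd function $\psi_0$ has linear Taylor coefficient $1+O(\rho)$ and cubic coefficient $-1/6+O(\rho)$. The function $z^2(e^\psi-e^{\psi_0})$ is regular, is $O(|y|^3)$ near zero, and has cubic coefficient $1/6+O(\rho)$. Lemma 7 and (6) give
$$n(Z-\mathbb Ee^{\psi_0})=\frac\gamma{6z^2}+O(D/z^2+\rho).$$
Dividing by $\sqrt{1-\rho}$ changes the right side by a term of the same order as its remainder. The last two displays and $1+x\le e^x$ now prove (8).

For $k=1,2,3,4$, the regular functions $g_k=\psi^ke^\psi$ have cubic coefficients $\frac13+\frac1{6z^2},1,1,0$, each up to $O(\rho)$. Lemma 7 gives $n\mathbb E_0g_2=z^2+O(z^2\rho)$, and $n\mathbb E_0g_k=O(z^2\rho)$ for $k=3,4$.

For $k=1$, note that $e^{\psi_0(\pm a)}=(1\pm a)/\sqrt{1-\rho}$, so that $\mathbb E_0[\psi_0e^{\psi_0}]=0$. The function $z^2(g_1-\psi_0e^{\psi_0})$ is regular and $O(|y|^3)$ near zero. Hence $n\mathbb E_0g_1=O(\rho)$.

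Finally, $Z\ge e^{-1}$, and Lemma 7 with (6) gives $Z=1+O(\rho)$. Applying Lemma 7 to $\mu_k=n\mathbb Eg_k/Z$ proves (9). ∎

### A.3 Removing the lattice effect

The next lemma shows that $\varphi$ acts as a cutoff of high frequencies, whatever the law of the scores. Since $|\Delta_{ij}|\le2$ on $[-1,1]^n$, the function $\varphi$ vanishes there when $Y\le-2$. Thus
$$0\le e^{-Y}\varphi\le e^2.\tag{10}$$

**Lemma 9.** *Let $u_1,\ldots,u_n$ be i.i.d. in $[-1,1]$, with characteristic function $f$. Put $\mu_1=n\mathbb Eu_1$, $v=n\mathbb Eu_1^2$, $\kappa=n\mathbb Eu_1^4$ and $T=\frac1{10}\sqrt{v/\kappa}$. If $v\ge6$ and $\mu_1^2\le nv/2$, then*
$$\mathbb E[e^{-Y}\varphi(u)]=\frac1{2\pi}\int_{-T}^T\frac{f(t)^n}{1+it}\,dt+O\Bigl(\frac\kappa{v^{3/2}}+\frac{\mu_1^2}{nv}\Bigr).$$

*Proof.* We use $v^2/n\le\kappa\le v\le n$ throughout, and write $s=1+it$.

*Step 1: the denominator.* We have $\mathbb E(1-Q/v)^2\le\kappa/v^2$. By (10), we may therefore multiply $\varphi$ by
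$$1-(1-Q/v)^2=nQG,\qquad G=\frac{2-Q/v}{nv},$$
at a cost $O(\kappa/v^2)$. Now insert (3). The term $Y_+^2$ contributes at most $\mathbb E|G|\le3/(nv)$, since $e^{-Y}Y_+^2\le1$.

For the other terms, Fourier inversion gives
$$e^{-Y}\Delta^2\,\mathbb P_\xi\{Y+\xi\Delta>0\}=\frac1{2\pi}\int_{\mathbb R}e^{itY}k_t(\Delta)\frac{dt}s,\qquad k_t(\Delta)=\Delta^2\mathbb E_\xi e^{s\xi\Delta}=\frac{2(\cosh s\Delta-1)}{s^2}.$$
The integral converges absolutely, uniformly in $|\Delta|\le2$. It remains to estimate
$$\frac1{2\pi}\int_{\mathbb R}\Psi_t[k_t]\frac{dt}s,\qquad\text{where}\quad\Psi_t[h]=\mathbb E\Bigl[Ge^{itY}\sum_{i<j}h(\Delta_{ij})\Bigr].$$

*Step 2: a general bound.* Let $\Delta=u_1-u_2$ and
$$\omega(t)=n(1-|f(t)|^2)=n\mathbb E(1-\cos t\Delta).$$
Expand $Q$ in the definition of $G$. In each resulting term of $\Psi_t[h]$, at least $n-3$ variables appear only through $e^{itu_k}$. Hence
$$|\Psi_t[h]|\le\binom n2\frac{3+2/v}{nv}\,\mathbb E|h(\Delta)|\,|f(t)|^{n-3}\le\frac{2n}v\,\mathbb E|h(\Delta)|\,e^{-\omega(t)/4}.\tag{11}$$
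Also $v\le n\mathbb E\Delta^2\le2v$ and $n\mathbb E\Delta^4\le16\kappa$. The inequality $1-\cos x\ge x^2/2-x^4/24$ therefore gives
$$\omega(t)\ge vt^2/4\qquad(|t|\le T).\tag{12}$$

*Step 3: low frequencies.* Since $\mathbb E\xi=0$ and $|\operatorname{Re}(s\xi\Delta)|\le2$, we have $|k_t(\Delta)-\Delta^2|\le C|s|^2\Delta^4$. By (11) and (12), replacing $k_t(\Delta)$ by $\Delta^2$ on $[-T,T]$ costs $O(\kappa v^{-3/2})$. Next,
$$\Psi_t[\Delta^2]=\mathbb E[e^{itY}G(nQ-Y^2)]=f(t)^n-\mathbb E\bigl[e^{itY}\{(1-Q/v)^2+GY^2\}\bigr].$$
The integral
$$\int_{-T}^T\frac{e^{itY}}s\,dt=2\int_0^T\frac{\cos tY+t\sin tY}{1+t^2}\,dt$$
is bounded uniformly in $Y$ and $T$. Indeed, its integrand is bounded, and for $t\ge1$ it differs from $\sin(tY)/t$ by $O(t^{-2})$. Replacing $\Psi_t[\Delta^2]$ by $f(t)^n$ thus costs at most $C(\kappa/v^2+\mathbb E|G|Y^2)$. By Cauchy–Schwarz,
$$\mathbb E|G|Y^2\le\frac{\|2-Q/v\|_2\,\|Y\|_4^2}{nv}\le\frac{C(v+\mu_1^2)}{nv}.$$
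This is within the stated error, because $1/n\le\kappa/v^2$.

*Step 4: high frequencies.* The identity $|\cosh s\Delta-1|=\cosh\Delta-\cos t\Delta$ gives $n\mathbb E|k_t(\Delta)|\le C(v+\omega(t))/|s|^2$. By (11),
$$|\Psi_t[k_t]|\le C|s|^{-2}e^{-\omega(t)/8}.$$
The function $\sqrt{\omega(t)}=\sqrt{n/2}\,\|e^{it\Delta}-1\|_2$ is even and subadditive. Let $t_0$ minimize $\omega$ on a closed interval of length $T$. For $t$ in this interval, (12) yields
$$4\omega(t)\ge\omega(t-t_0)\ge v(t-t_0)^2/4.$$
So the integral of $e^{-\omega/8}$ over any such interval is at most $C/\sqrt v$. Summing over the intervals $\pm[jT,(j+1)T]$, $j\ge1$, we obtain
$$\int_{|t|>T}|\Psi_t[k_t]|\frac{dt}{|s|}\le\frac C{\sqrt v\,T^3}\le\frac{C\kappa^{3/2}}{v^2}\le\frac{C\kappa}{v^{3/2}}.\qquad∎$$

### A.4 Proof of Theorem 2

If $D>z$, then (6)–(8) and (10) give $\mathbb E\varphi\le C(1-\rho)^{n/2}e^{-cz}$. This is at most $A(\rho)$ once $z_*$ is large.

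Suppose now that $D\le z$. Write $v=\mu_2$, $\kappa=\mu_4$ and $\theta=\rho+D/z$. By (6) and (9),
$$|\mu_1|\le C(z\sqrt D+\rho),\qquad|v-z^2|+|\mu_3|\le C(z\sqrt D+z^2\rho),\qquad\mu_1^2/n\le C\rho z.\tag{13}$$
For large $z_*$ and small $\rho_*$, we have $|v-z^2|\le z^2/10$, and Lemma 9 applies to the tilted law. It gives
$$J=\frac1{2\pi}\int_{-T}^T\operatorname{Re}\frac{f(t)^n}s\,dt+O(\theta/z),\qquad s=1+it.\tag{14}$$
None of the constants below increases when $z_*$ is increased or $\rho_*$ is decreased.

*Step 1: expansion of $f^n$.* For $|t|\le T$, we have $|f-1|\le|t|\sqrt{v/n}\le1/10$, so $|\log f-(f-1)|\le|f-1|^2$. Moreover, $n|f-1|^2\le2\mu_1^2t^2/n+\kappa t^4/2$. Taylor's formula for $f$ now gives
$$f(t)^n=e^{-z^2t^2/2}\,e^{i\mu_1t+w},\qquad w=w_0+w_1,$$
where
$$w_0=-\frac{(v-z^2)t^2}2-\frac{i\mu_3t^3}6,\qquad|w_1|\le\kappa t^4+\frac{2\mu_1^2t^2}n.$$
Put $x=zt$. From $\mu_3^2\le v\kappa$, the definition of $T$, (9) and (13), we obtain both
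$$|w|\le x^2/4\qquad\text{and}\qquad|w|\le C(\sqrt D/z+\rho)(1+x^4).$$

*Step 2: linearization.* Call a term *negligible* if its modulus is at most $C\theta(1+x^8)e^{x^2/4}$. Its integral against $e^{-z^2t^2/2}\,dt$ is then $O(\theta/z)$.

The terms $w_1$ and $|w|^2e^{|w|}$ are negligible. So is $(e^{i\mu_1t}-1)w$, because
$$|e^{i\mu_1t}-1|\le\min\{2,\,C(\sqrt D+\rho)|x|\}.$$
Thus $e^{i\mu_1t+w}$ equals $e^{i\mu_1t}+w_0$ up to negligible terms. For the first of these two terms, we use a one-sided bound:
$$\operatorname{Re}\frac{e^{i\mu_1t}}s=\frac{\cos\mu_1t+t\sin\mu_1t}{1+t^2}\le\frac{1+\mu_1t^2}{1+t^2}+\frac{\mu_1^2|t|^3}2.$$
The last term is negligible by (13), and the preceding one equals $\operatorname{Re}\{(1+i\mu_1t)/s\}$.

*Step 3: cancellation.* In $\operatorname{Re}\{(1+i\mu_1t+w_0)/s\}$, the quantities $\mu_1$, $v-z^2$ and $\mu_3$ have coefficients $O(t^2+|t|^3)$. Their remainders in (9) are $O(D+z^2\rho)$, so these remainders contribute negligibly. Their leading terms give
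$$\frac1s\Bigl\{1+\frac\gamma6\Bigl(s^3-s+\frac{s-1}{z^2}\Bigr)\Bigr\},$$
whose real part is
$$\Bigl(1-\frac\gamma{6z^2}\Bigr)\frac1{1+t^2}+\frac\gamma{6z^2}(1-x^2).$$
This is $O(1+x^2)$ by (6). Extending its integral against $e^{-z^2t^2/2}\,dt$ from $[-T,T]$ to $\mathbb R$ therefore costs at most $Cz^{-1}(zT)^{-2}=O(\theta/z)$. The term containing $1-x^2$ integrates to zero. By (1), (14) and $R(z)\ge c/z$,
$$J\le R(z)\Bigl(1-\frac\gamma{6z^2}+C\theta\Bigr)\le R(z)\exp\Bigl\{-\frac\gamma{6z^2}+C\theta\Bigr\}.$$
Together with (7) and (8), this yields
$$\mathbb E\varphi\le A(\rho)\exp\{-cD+CD/z+C\rho\}.$$
Taking $z_*\ge C/c$ completes the proof. ∎

### A.5 Two pairs of distributions

By scaling, take $\sigma=1$. For $r>0$, let $P_\pm$ be the distributions on $\{-\sqrt{1+r^2},\sqrt{1+r^2}\}$ with means $\pm r$. Let $P'_\pm$ put mass $\rho$ at $\pm r/\rho$ and the remaining mass at zero, so that their means are also $\pm r$. All four distributions have variance one.

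The *overlap* of two laws is the integral of the minimum of their densities. It is the smallest sum of the two error probabilities of a randomized test between them. An interval of width less than $2r$ lies entirely above $-r$ or entirely below $r$. Hence, for any two laws of the sample with means $\pm r$, one of its one-sided error probabilities is at least half their overlap.

Let $S(r)=\mathbb P\{t_\nu>r\sqrt\nu\}$, where $t_\nu$ has Student's distribution with $\nu$ degrees of freedom.

**Lemma 10.**

*(a) The overlap of $P_+^n$ and $P_-^n$ is $2S(r)\le(1-\rho)^{n/2}$. The overlap of $(P_+')^n$ and $(P_-')^n$ is $(1-\rho)^n$.*

*(b) If $z\ge1$ and $\rho\le1/2$, then $S(r)\ge(1-C\rho)A(\rho)$.*

*Proof.* (a) The optimal test for the first pair is the majority vote of the signs, each of which is wrong with probability $(1-\sqrt\rho)/2$. For even $n$, ties can be broken fairly by deleting a random observation. In both parities, the error is thus that of a vote among $\nu-1$ observations. The binomial–beta identity expresses it as
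$$c_\nu\int_{\sqrt\rho}^1(1-w^2)^{\nu/2-1}\,dw,\qquad c_\nu=\frac{\Gamma((\nu+1)/2)}{\sqrt\pi\,\Gamma(\nu/2)}.\tag{15}$$
The substitution $t=\sqrt\nu\,w/\sqrt{1-w^2}$ shows that this equals $S(r)$. The inequality follows by bounding the minimum of two densities by their geometric mean. The supports of the second pair of product laws meet only at the zero sample.

(b) In (15), raise the exponent to $n/2$, which decreases the integral, and substitute $w=(z+x)/\sqrt n$. With $h_0=2zx+x^2$ and $h=h_0/(1-\rho)$, we have $1-w^2=(1-\rho)(1-h/n)$. The inequality $(1-b/N)_+^N\ge e^{-b}(1-b^2/N)$, valid for $b\ge0$ and $N\ge1$, gives
$$(1-h/n)_+^{n/2}\ge e^{-h_0/2}\bigl(1-\rho h_0-2h_0^2/n\bigr).$$
Since $dh_0/dx\ge2z$, we have $\int_0^\infty h_0^ke^{-h_0/2}\,dx\le C/z$ for $k=1,2$. Also $c_\nu=\sqrt{n/(2\pi)}\,(1+O(1/n))$ and $1/n\le\rho$. The claim follows from (1). ∎

### A.6 The interval and the lower bounds

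*Proof of Corollary 3 and of (4).* Let $r_1=t_{\nu,\delta/2}/\sqrt\nu$ and $\rho_1=r_1^2/(1+r_1^2)$, so that $2S(r_1)=\delta$. Since $S$ is strictly decreasing, Appendix A.5 gives $r_n^*(\delta)\ge r_1$.

Lemma 10(a) shows that $\rho_1\le2\log(1/\delta)/n\le2c_0$. Since $t_{\nu,\delta/2}\ge z_{\delta/2}$, we also have $n\rho_1\ge z_{\delta/2}^2/4$. Given $K$, we can therefore choose $c_0$ and $\delta_0$ so small that $n\ge K$, that $r=(1+K/n)r_1\le1$, and that Theorem 2 applies at $r$. We may also arrange that Lemma 10(b) gives
$$A(\rho_1)\le e^{C\rho_1}\delta/2.\tag{16}$$
Now $\rho\le4\rho_1$, and
$$\rho-\rho_1=\frac{r^2-r_1^2}{(1+r^2)(1+r_1^2)}\ge\frac{K\rho_1}n.$$
As $R$ is decreasing, $A(\rho)\le e^{-K\rho_1/2}A(\rho_1)$. By Theorem 2, each one-sided error probability is at most $e^{5C\rho_1-K\rho_1/2}\,\delta/2$. The choice $K=10C$ proves the coverage claim and (4).

For the remaining claim, put $\rho_2=z_{\delta/2}^2/n\le2\log(1/\delta)/n$ and $r_2=\sqrt{\rho_2/(1-\rho_2)}$. Since $A(\rho_2)\le\delta/2$, inequality (16) also holds at $\rho_2$. The same argument gives $r_1\le r_n^*(\delta)\le(1+K/n)r_2$. Hence $r\le(1+K/n)^2r_2$, which implies the stated bound. ∎

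*Completion of the proof of Theorem 4.* The upper bounds follow from Corollary 3 and the inclusion $\mathcal L\subset\mathcal V_{\sqrt B}$.

The lower bounds use the classical Bayesian argument. Draw $m\sim N(0,\tau^2)$, and then draw the observations from $N(m,\sigma^2)$. The posterior is normal with standard deviation $\zeta=(n/\sigma^2+1/\tau^2)^{-1/2}$. By the concavity of $\Phi=1-\bar\Phi$ on $[0,\infty)$, every interval satisfies
$$\mathbb P\{m\in I\}\le\mathbb E\bigl[2\Phi(|I|/(2\zeta))-1\bigr]\le2\Phi\bigl(\mathbb E|I|/(2\zeta)\bigr)-1.$$
Validity for $\mathcal V_\sigma$ thus forces $\mathbb E|I|\ge2z_{\delta/2}\zeta$. Letting $\tau\to\infty$ proves (5).

For $\mathcal L$, we may assume that $I\subset[-\sqrt B,\sqrt B]$. Fix $\sigma^2<B$ and take $\tau=n^{-1/4}$. The prior probability that $N(m,\sigma^2)\notin\mathcal L$ is $o(n^{-1/2})$. The same inequality gives $\liminf\sqrt n\,w_n^*(\delta,\mathcal L)\ge2z_{\delta/2}\sigma$. Finally, let $\sigma^2\uparrow B$. ∎

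*Proof of Proposition 5.* The pair $P'_\pm$ shows that $(1+r^2)^{-n}\le\delta$ for every $r>r_n^*(\delta)$. This gives the lower limit.

The function $x\mapsto x^2+\log(2\bar\Phi(x))=x^2/2+\log(2R(x))$ is convex by the first formula in (1). It vanishes at zero and is negative at $x=1.2$, since $2\bar\Phi(1.2)<0.231<e^{-1.44}$. It is therefore negative on $(0,1.2]$. For $\delta\ge0.24$, this interval contains $z_{\delta/2}$, and so $z_{\delta/2}^2<\log(1/\delta)$. ∎

*Proof of Proposition 6.* Let $\sigma=1$, $r=(x+1/n)/\sqrt n$ and $l=\lfloor n/x^2\rfloor$. We define two laws in $\mathcal M_1$ with means $\pm r$. Draw the first $n-l$ observations from $P_\pm$. Let $p_\pm$ be the probabilities of the resulting history, and put $L=\log(p_+/p_-)$. Draw the last $l$ observations from $P'_\pm$ if $|L|\le0.1$, and from $P_\pm$ otherwise.

Without the switch, the overlap tends to $2\bar\Phi(x)$ by Lemma 10(a). For the last block alone, the overlaps of the two pairs tend to $2\bar\Phi(1)<0.32$ and $e^{-1}>0.36$. For large $n$, the switch therefore increases the contribution of each history with $|L|\le0.1$ by at least
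$$0.36\min(p_+,p_-)-0.32\max(p_+,p_-)\ge0.005\,p_+.$$
Under $P_+$, the variable $L$ converges in distribution to $N(2(x^2-1),4(x^2-1))$. For $x\ge2$, this law gives $[-0.1,0.1]$ probability at least $ce^{-x^2/2}/x\ge c\bar\Phi(x)$.

The lower limit of the total overlap is thus at least $2(1+c)\bar\Phi(x)$. The interval $\tilde m_n\pm x/\sqrt n$ has width less than $2r$, so the observation at the start of Appendix A.5 completes the proof. ∎
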